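# Solving the Assignment Problem with Real Costs in Subcubic Time and Linear Storage

Claude

*Autonomous unpublished manuscript*

This paper gives a randomized algorithm for the $n\times n$ assignment problem with arbitrary real costs. The algorithm always returns optimal primal and dual solutions. It only reads the cost matrix, and it stores $O(n)$ further numbers. Its expected number of arithmetic operations is $O(n^{17/6}\log^{O(1)}n)$, whatever the costs. The $O(n^3)$ bound of Hung and Rom is thus improved by a power of $n$, without restricting the data or enlarging the storage. The method predicts the optimal dual variables along random walks and corrects the prediction through a sequence of relaxed problems.

---

SHORTEST PATH methods for the assignment problem accept any real costs and need only a few vectors of working storage. The problem is

$$\text{(AP)}\qquad \text{Min}\ \sum_i\sum_j c_{ij}x_{ij}$$

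subject to

$$\sum_j x_{ij}=1\ \ (i\in I),\qquad \sum_i x_{ij}=1\ \ (j\in J),\qquad x\ge0,$$

where $I$ is a set of $n$ rows and $J$ a set of $n$ columns. The relaxation algorithm of Hung and Rom [14] is such a method, as is that of Edmonds and Karp [9]. Both take $O(n^3)$ operations. This is still the best published bound that we know for general real costs.

Faster algorithms exist for integer costs of magnitude at most $C$. Gabow and Tarjan [11] and Orlin and Ahuja [18] need $O(n^{5/2}\log nC)$ time. The algorithms of van den Brand et al. [4], Chen et al. [7] and Wice [20] come close to $n^2$, and Liu et al. [16] study nearly linear storage. All of these bounds depend on $C$. For real data the cubic bound has been broken in the special case of shortest paths with negative lengths, by Fineman [10] and more recently by Hair, Li, Li and Zhang [12].

We obtain the expected bound $O(n^{17/6}\log^{O(1)}n)$ for AP with real costs and $O(n)$ storage. A scaling method is slow on real costs because they may differ at very many orders of magnitude. Our algorithm passes over many of these at once. It guesses an optimal dual solution and repairs the guess, working mainly on a small set of rows and columns. The guess is usually accurate on most nodes, down to a precision at which many cells can be seen to be useless. Eliminating those cells is the measure of progress.

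Several ingredients are borrowed. The elimination of cells with large reduced cost goes back to Tardos [19]. Dinitz et al. [8] and Chen, Silwal, Vakilian and Zhang [6] start from dual predictions supplied from outside, and the latter pay about one full shortest path computation for each wrong coordinate. Making a flow computation local by a small absorbing capacity at each node is familiar from Orecchia and Zhu [17]. Spreading a choice so that it survives deletions, with a logarithmic potential, occurs in [2, 15]. Our division into blocks is the ball growing of Awerbuch [1], charged to the smaller side as in [5].

We count as one operation the reading of a cost, and the addition, subtraction, comparison or halving of real numbers. Ordinary operations on integers of $O(\log n)$ bits, including a random choice, also count as one. Storage is measured in such reals and integers. The symbol $\tilde O$ hides powers of $\log n$, and $n$ is assumed to exceed a suitable constant.

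## I. APPROXIMATE SOLUTIONS OF THE ASSIGNMENT PROBLEM

In this section we consider a $k\times k$ submatrix, $k\le n$. Its rows and columns are called *nodes*. A *potential* $y$ assigns a number to each node, and the *slack* of cell $(i,j)$ is

$$s_{ij}(y)=c_{ij}-y_i+y_j.$$

The usual dual variables are $u_i=y_i$ and $v_j=-y_j$. A potential is *feasible* if no slack is negative.

An *$\varepsilon$-solution* $(M,y)$ consists of a feasible potential and a perfect matching whose cells have slack at most $\varepsilon$. The $0$-solutions are exactly the optimal primal and dual pairs.

REMARK 1. *If $(M,y)$ is an $\varepsilon$-solution and $(M',y')$ an $\varepsilon'$-solution, then every cell of $M'$ has slack at most $k(\varepsilon+\varepsilon')$ under $y$.*

*Proof.* The nonnegative slacks of $M'$ under $y$ add up to the cost of $M'$ minus the dual value of $y$. The former exceeds the optimum by at most $k\varepsilon'$. The latter falls short of it by at most $k\varepsilon$. ∎

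Suppose $y$ is feasible and a matching with slacks at most $\varepsilon$ leaves $f$ rows free. It can be *completed* to an $\varepsilon$-solution in $O(fk^2)$ operations. Treat the costs of its cells as lowered by their slacks, and perform $f$ shortest augmenting path steps [9]. The next remark is the auction [3] with the finish of Orlin and Ahuja [18]. We include the proof to exhibit the storage.

REMARK 2. *An $\varepsilon$-solution can be turned into an $\varepsilon/2$-solution with $O(k^{5/2})$ operations and $O(k)$ storage.*

*Proof.* Let $\delta=\varepsilon/2>0$ and $q=\lceil\sqrt k\rceil$. Start with all rows free and prices $p_j=0$, and write $m_i=\min_j(s_{ij}(y)+p_j)$. While some free row has $m_i\le q\delta$, it takes a minimizing column, frees the previous holder, and raises the price of that column by $\delta$. Each column is taken at most $q+1$ times, so this needs $O(k^2q)$ operations.

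Adding $m$ and $p$ to $y$ gives a feasible potential under which the held cells have slack at most $\delta$. Summing the new slacks over the original perfect matching gives $\sum m_i-\sum p_j\le2k\delta$. A held cell has $m_i\ge p_j-\delta$, and a column that is not held has price zero. If $f$ rows are free, it follows that $fq\delta-k\delta\le2k\delta$. Thus $f\le3\sqrt k$, and we complete the matching. ∎

REMARK 3. *Let $(M,y)$ be an $\varepsilon$-solution and $(M',y')$ an $\varepsilon'$-solution, with $\varepsilon'\le\varepsilon$. After one sorting we can find an $\varepsilon'$-solution $(M',y'')$ with $|y''_v-y_v|\le4k^2\varepsilon$ at every node.*

*Proof.* Sort the $2k$ values of $z=y'-y$. Shorten to $2k\varepsilon$ every larger gap between consecutive values, and translate the least value to zero. Call the result $z'$, and put $y''=y+z'$.

Each difference $z'_i-z'_j$ lies between $0$ and $z_i-z_j$. So each slack under $y''$ lies between those under $y$ and $y'$, and $y''$ is feasible. On a cell of $M'$, Remark 1 gives $|z_i-z_j|\le2k\varepsilon$. No gap between these two values was shortened, and the slack is the same as under $y'$. ∎

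We now come to prediction. Fix an integer $\ell\le n$. Let $G$ be a graph on the nodes whose edges are cells. A *walk* is a sequence of $\ell+1$ nodes in which consecutive nodes are equal or adjacent. Let $N_G(a,b)$ be the number of walks from $a$ to $b$, and put

$$\Phi(G)=\sum_{a,b}\ln\bigl(1+N_G(a,b)\bigr).$$

Deleting edges or nodes cannot increase $\Phi$, and $\Phi$ is additive over components. Call $G$ *compact* if its diameter is at most $\ell$.

THEOREM 1. *Let $G$ be compact, with adjacency testable in $O(1)$ operations. With $O(\ell k^2)$ operations and $O(k)$ storage one can draw a node $r$ and a potential $\pi$ having the following property. Fix any optimal potential $y^*$ and any $\tau\ge0$, and let $G_\tau$ retain the edges of $G$ whose slack under $y^*$ is at most $\tau$. Then the expected number of nodes $b$ with*

$$|\pi_b-(y^*_b-y^*_r)|>\ell\tau \tag{1}$$

*is at most $2\bigl(\Phi(G)-\Phi(G_\tau)\bigr)/k$.*

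*Proof.* Choose $r$ uniformly from the $2k$ nodes. Define the *value* of a walk by subtracting $c_{ij}$ for each step from row $i$ to column $j$ and adding $c_{ij}$ for each step in the opposite direction. We take $\pi_b$ to be the value of a random walk from $r$ to $b$. If the walk lies in $G_\tau$, each step agrees with the change in $y^*$ to within $\tau$, and (1) does not hold.

The walks are drawn in $\ell$ rounds. Each node keeps a count and a value. Initially $r$ has count one and value zero, and the other counts are zero. In a round, the new count of $b$ is the sum of the old counts of $b$ and its neighbors. If this sum is positive, $b$ chooses one of these nodes with probability proportional to its term and extends that node's value by one step. Only the latest two rounds are stored.

To keep the counts short, first round the terms of each sum down to multiples of a power of two lying between $n^{-4}/2$ and $n^{-4}$ times the largest term. Every count then has an exponent and a mantissa of $O(\log n)$ bits, and each sum loses at most a fraction $n^{-2}$. The final count of $b$ is therefore at least $N_G(r,b)/2$. The probability of each choice is at most the old count of the chosen node divided by the new count of the chooser. These ratios telescope, so any particular walk to $b$ has probability at most $2/N_G(r,b)$.

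Write $N=N_G(r,b)\ge1$ and $N'=N_{G_\tau}(r,b)$. Given $r$, the probability of (1) is at most

$$2\,\frac{N-N'}{N}\le4\,\frac{N-N'}{1+N}\le4\ln\frac{1+N}{1+N'}.$$

Sum over $b$ and average over $r$. ∎

## II. THE RELAXATION ALGORITHM

### 1. Relaxed Problem

The relaxed problem is defined on a $k\times k$ submatrix by four things:

- a feasible potential $\bar y$;
- a matching $M$ with slacks at most $t$, leaving $f$ rows free;
- a set of *active* nodes, containing all the nodes that $M$ leaves free;
- a positive integer $K$.

The nodes that are not active at the outset are called *elastic*. Let $\tilde c$ be $c$ with the cells of $M$ lowered to slack zero. We multiply the right-hand sides of AP by $K$ and allow an error of one unit at each elastic node:

$$(\mathrm{AP}_K)\qquad \text{Min}\ \sum_i\sum_j\tilde c_{ij}x_{ij}+\sum_v\bar y_va_v$$

subject to

$$\sum_jx_{ij}=K-a_i,\qquad \sum_ix_{ij}=K+a_j,\qquad x\ge0, \tag{2}$$

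where $|a_v|\le1$ at elastic nodes and $a_v=0$ elsewhere.

This is a network flow problem in which $a_v$ is the flow from $v$ to an added *root* of potential zero. Its optimality conditions say that $y$ is feasible for $\tilde c$, that $x$ uses only cells of slack zero for $\tilde c$, and that at each elastic node

$$y_v>\bar y_v\ \Rightarrow\ a_v=1,\qquad\qquad y_v<\bar y_v\ \Rightarrow\ a_v=-1. \tag{3}$$

For the true costs, $y$ is then feasible and the cells used by $x$ have slack at most $t$.

REMARK 4. *Let $A\ge1$ be at least $2fK$ plus the initial number of active nodes. Then $\mathrm{AP}_K$ can be solved with $\tilde O(A^3+Ak)$ operations and $O(k)$ storage. At most $2fK$ further nodes become active, and only active nodes change potential.*

*Proof.* Start with $y=\bar y$, $a=0$, and $K$ units on each cell of $M$. The optimality conditions hold, and (2) fails only at the free nodes.

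We use successive shortest paths, one unit at a time. From a row with supply left, run Dijkstra's algorithm in the residual network until it reaches the root or a column with demand left. If that happens at distance $D$, raise the potential of each node settled at distance $d$ by $D-d$, and send a unit along the path. When no supply is left, search backward in the same way from the columns with demand left, lowering potentials. The paths exist because $\mathrm{AP}_K$ is feasible. The optimality conditions are preserved, the root keeps potential zero, and there are at most $2fK$ searches.

An inactive node has residual arcs of reduced cost zero to and from the root. A search may therefore end at the first inactive node that it settles. We declare that node active. Thus an inactive node always retains its initial potential and flow.

Apart from the active nodes and the root, a search needs only the nearest inactive neighbor of each active node. Along a reversed cell, the only candidate is the node's partner in $M$. For the other direction, each active node keeps a sorted list of the $\lceil k/A\rceil$ inactive nodes on the opposite side to which its slack is least. The order does not change, since inactive potentials are fixed. Nodes are skipped once they become active, and an exhausted list is rebuilt in $\tilde O(k)$ operations if inactive nodes remain on that side. Each list is built at most $1+A^2/k$ times. The lists thus take $\tilde O(Ak+A^3)$ operations and $O(k)$ storage, and each search takes $O(A^2)$ further operations.

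Finally, we keep the support of $x$ a forest. When a newly used cell closes a cycle, shift flow around the cycle until some cell vanishes. Such a cycle contains only active nodes, and the shift disturbs neither the row and column sums nor the optimality conditions. This takes $O(A^2)$ operations per search. ∎

### 2. Algorithm

Put

$$\rho=n^{-1/6},\qquad \ell=\lceil20\rho^{-1}\ln n\rceil,\qquad H=6\ell\,(5n)^{\log_2(6n)}.$$

Let $h=O(\log^2n)$ be an integer with $2^h\ge n^7H$.

Some rows and columns are *set aside* until the last step. The others are partitioned into square *blocks*. Each block $B$ has an accuracy $\varepsilon_B$ and an $\varepsilon_B$-solution, and is *finished* if $\varepsilon_B=0$. A cell of $B$ is *live* if its slack is at most $n^5\varepsilon_B$. The live cells form the graph $G_B$, which is not stored.

**Step 0. Initialization.**

Let $y_i=\min_jc_{ij}$ and $y_j=0$. Take any perfect matching, and let its largest slack be the accuracy of a single block consisting of the whole matrix. Go to Step 4.

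**Step 1. Prediction.**

If every block is finished, go to Step 5. Otherwise select an unfinished block $B$, with $k$ rows and accuracy $\varepsilon$. Put $\sigma=\lceil k^{5/6}\rceil$. Draw $\pi$ from $G_B$ by Theorem 1.

**Step 2. Repair.**

This step uses all the cells of $B$. It builds a new solution while the old one is kept.

2.1. Find the least $t_0\ge0$ such that the cells with $s_{ij}(\pi)<-t_0$ contain no matching of size $\sigma+1$. Take a maximum matching among these cells and let its ends be the active nodes. Obtain $y$ from $\pi$ by subtracting $t_0$ on every row. Each cell of negative slack now has an active end. Raise $y$ on active columns and lower it on active rows until it is feasible. Set $K=1$.

2.2. Find the least $t\ge0$ such that the cells of slack at most $t$ contain a matching $M$ leaving at most $3\sigma/K$ rows free. If $K>3\sigma$, then $(M,y)$ is a $t$-solution; go to Step 3.

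2.3. Make the free nodes active and double $K$. Solve $\mathrm{AP}_K$ with $\bar y=y$. Keep the resulting potential and active set, and return to Step 2.2.

**Step 3. Refinement.**

Take the more accurate of the old and new solutions, and apply Remark 2 to it $h$ times. The accuracy of $B$ becomes $\varepsilon'=2^{-h}\min(\varepsilon,t)$. By Remark 3, bring its potential within $4k^2\varepsilon$ of the old one.

**Step 4. Division.**

If the block is finished, return to Step 1. Otherwise let $\varepsilon'$ be its accuracy. Form a directed graph on the matched pairs, with an arc from one pair to another when the row of the first and the column of the second form a live cell.

4.1. Number the strong components $1,2,\dots$ so that arcs between components lead to higher numbers. Add $2qn^3\varepsilon'$ to the potential of every node in component $q$.

4.2. Treat each strong component separately, ignoring directions. Grow a breadth-first ball $S$ from one of its remaining pairs. Let $X$ be the next layer and $T$ the remaining pairs outside $S\cup X$. Stop as soon as

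$$|X|\le\rho\min(|S|,|T|). \tag{4}$$

Make $S$ a block of accuracy $\varepsilon'$, set $X$ aside, and repeat on $T$. When no pairs remain, return to Step 1.

**Step 5. Completion.**

Give the columns set aside large enough potentials, and then the rows set aside small enough potentials, to make $y$ feasible on the whole matrix. Complete the union of the block matchings by shortest augmenting paths.

One passage through Steps 1–4 is called a *cycle*.

### 3. Example

Let $c_{ij}=\alpha_i-\beta_j+d_{ij}$, where $d_{ij}=0$ except that $d_{12},d_{23},\dots,d_{n-1,n}$ are positive. These numbers may have $n-1$ widely separated orders of magnitude. The potential $(\alpha,\beta)$ is optimal.

Suppose that a cycle begins with the whole matrix as its block and all cells live. Consider a uniform walk between two independent, uniformly chosen nodes. By symmetry, it uses a cell with $d_{ij}>0$ with probability less than $\ell/n$. Allowing for the rounding in Theorem 1, the prediction agrees exactly with a translate of $(\alpha,\beta)$ on all but an expected $4\ell$ nodes.

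With probability at least $1-4\ell/\sigma$ there are at most $\sigma$ exceptions. Statement (b) below, with $\eta=0$, then shows that this one cycle solves the problem, however the $d_{ij}$ are spaced.

### 4. Proof of Algorithm

The analysis rests on four statements.

a. Between cycles, every unfinished block has a compact live graph, and a cell joining different blocks $B,B'$ has slack at least $n^3(\varepsilon_B+\varepsilon_{B'})$. A cycle creates no new live cells.

b. Suppose that $|\pi_v-y^*_v|\le\eta$ at all but $\sigma$ nodes, for some optimal potential $y^*$ of the block. Then Step 2 ends with $t\le6\eta(5k)^{\log_2(6\sigma)}$.

c. With probability at least $9/10$, given the past, a cycle reduces the sum of $\Phi(G_B)$ over unfinished blocks by at least $\sigma k/20$.

d. At most $\rho n\log_2n$ pairs are set aside.

*Proof of (a).* Whenever (4) fails, either $|S|$ grows by a factor $1+\rho$ or the number of remaining pairs outside $S$ shrinks by that factor. The radius of $S$ is therefore at most $4\rho^{-1}\ln n+2$. Matched cells are live, so a path of $d$ steps between pairs gives a path of at most $2d+1$ edges between their nodes. The live graph of $S$ has diameter at most $16\rho^{-1}\ln n+9\le\ell$.

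Consider a cell between two blocks made by the same execution of Step 4. If it was live before Step 4.1, its ends lie in different strong components, since no live cell joins $S$ to $T$. It then gains at least $2n^3\varepsilon'$ in slack. If it was not live, it retains slack greater than $n^5\varepsilon'-2n^4\varepsilon'\ge2n^3\varepsilon'$.

In a cycle we have $\varepsilon'\le\varepsilon/n^7$. Each potential of the selected block changes by at most $4n^2\varepsilon+2n^4\varepsilon'\le5n^2\varepsilon$. Since $n^3\varepsilon-5n^2\varepsilon\ge n^3\varepsilon'$, the cells leading to other blocks retain the required slack. A cell that is live after the cycle had slack at most $n^5\varepsilon'+10n^2\varepsilon\le n^5\varepsilon$ before it, and so was live already. ∎

*Proof of (b).* Call the exceptional nodes *bad* and the others *good*. Let $M^*$ be an optimal matching of the block.

A cell with two good ends has $s_{ij}(\pi)\ge-2\eta$, so $t_0\le2\eta$. Hence every good inactive node has potential within $3\eta$ of $y^*$, after Step 2.1 and for as long as it stays inactive. At first there are at most $2\sigma$ active nodes. All but $3\sigma$ cells of $M^*$ therefore have two good inactive ends, and the first value of $t$ is at most $6\eta$.

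We shall show that each execution of Step 2.3 leads to a new value

$$t'\le6\eta+4kt. \tag{5}$$

There are at most $\log_2(6\sigma)$ executions, so (b) will follow by induction.

Let $(x,a,y)$ be the solution found for $\mathrm{AP}_K$, and put $w=y^*-y$. Then $s_{ij}(y)=s_{ij}(y^*)+w_i-w_j$. It follows that

$$w_i\ge w_j\ \text{ on }M^*,\qquad\qquad w_i\le w_j+t\ \text{ where }x_{ij}>0. \tag{6}$$

There are only $2k$ nodes, so there is a $\theta$ with $3\eta\le\theta\le3\eta+2kt$ such that no $|w_v|$ lies in $(\theta,\theta+t]$. Divide the nodes into

$$P=\{w>\theta\},\qquad Q=\{w<-\theta\},\qquad Z=\{|w|\le\theta\}.$$

Write $g(\cdot)$ and $b(\cdot)$ for the numbers of good and bad elastic nodes in a set.

By (6), $M^*$ matches every column of $P$ to a row of $P$. So the number $d_P$ of rows minus columns in $P$ is nonnegative. Also by (6) and the choice of $\theta$, the rows of $P$ send all their flow to columns of $P$. Let $F_P$ be the flow that enters $P$ from other rows. Summing (2) over $P$ gives $Kd_P+F_P=\sum_{v\in P}a_v$. A good elastic node of $P$ has $y_v<y^*_v-3\eta\le\bar y_v$, and so $a_v=-1$ by (3). Therefore

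$$Kd_P+F_P+g(P)\le b(P). \tag{7}$$

Similarly, $M^*$ matches every row of $Q$ to a column of $Q$, and the columns of $Q$ receive flow only from rows of $Q$. Let $d_Q\ge0$ be the number of columns minus rows in $Q$, and $F_Q$ the flow that leaves $Q$ for other columns. Now $Kd_Q+F_Q=-\sum_{v\in Q}a_v$, and good elastic nodes of $Q$ have $a_v=1$. Thus

$$Kd_Q+F_Q+g(Q)\le b(Q). \tag{8}$$

In particular, $P\cup Q$ contains at most $2\sigma$ elastic nodes.

Construct a flow as follows. Put $K$ units on each cell of $M^*$ inside $Z$. Keep $x$ on the cells inside $P$ and on those inside $Q$. Then remove a unit wherever a node carries $K+1$.

We compare the total with $Kk$. A row of $Z$ is left out only if its partner in $M^*$ lies in $Q$, which accounts for at most $Kd_Q$ units. The rows of $Q$ lose $F_Q$ units. Each elastic node of $P\cup Q$ accounts for at most one more, through $a_v$ or through a removal. By (8) the total is at least $Kk-\sigma-2\sigma$.

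Dividing by $K$ gives a fractional matching of size at least $k-3\sigma/K$. Its cells inside $Z$ have slack $w_i-w_j\le2\theta$, and its other cells have slack at most $t$. The bipartite matching polytope is integral, so these cells contain a matching of at least that size. This proves (5). ∎

*Proof of (c).* Before $\pi$ is drawn, fix an optimal potential $y^*$ of the selected block, and write $G=G_B$. Let $\tau\ge0$ be least such that

$$\Phi(G)-\Phi(G_\tau)\le\sigma k/20.$$

It exists because $G_\tau$ changes only at finitely many values and eventually equals $G$. By Theorem 1 and Markov's inequality, with probability at least $9/10$ no more than $\sigma$ nodes satisfy (1). Assume that this happens. A translate of $y^*$ is also optimal, so (b) applies with $\eta=\ell\tau$. It gives $t\le H\tau$, and hence $\varepsilon'\le\tau/n^7$.

If $\varepsilon'=0$, the block is finished. The sum then loses $\Phi(G)\ge4k^2\ln2$, which is enough.

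Otherwise $\tau>0$. Consider a live cell of one of the new blocks. Before Step 4.1 it was either matched or lay on a directed cycle of the graph of pairs. Exchanging along that cycle shows that it belongs to a perfect matching of $B$ with slacks at most $n^5\varepsilon'$. By Remark 1 its slack under $y^*$ is at most $\tau'=n^6\varepsilon'<\tau$. By (a) it is also an edge of $G$.

The new live graphs are thus disjoint subgraphs of $G_{\tau'}$. The choice of $\tau$ gives $\Phi(G)-\Phi(G_{\tau'})>\sigma k/20$. ∎

*Proof of (d).* Charge $X$ equally to the pairs of the smaller of $S$ and $T$. By (4) each is charged at most $\rho$; record the charge on its row. The set currently containing that row is at most half as large as $S\cup X\cup T$. Sets are never merged, so a row is charged at most $\log_2n$ times in the whole algorithm. ∎

When Step 5 is reached, all matched cells in the blocks have slack zero, and (a) shows that the cells between blocks have nonnegative slack. The completion therefore gives a $0$-solution of AP. By (d) it takes $\tilde O(\rho n^3)$ operations.

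It remains to count the work of the cycles. A threshold in Step 2.1 or 2.2 is either zero or one of $k^2$ numbers that can be recomputed at will. We find it by bisection, taking as the trial value a random one of the numbers still in question. The expected number of trials is $O(\log n)$. Each trial is a maximum matching computation, for which the method of Hopcroft and Karp [13] takes $O(k^{5/2})$ operations. It needs only a label, a partner and a scanning position for each node.

An execution of Step 2.3 has $f\le6\sigma/K$, where $K$ is the doubled value. It activates at most $6\sigma$ free nodes and $12\sigma$ others. So Remark 4 applies throughout with $A=O(\sigma\log n)$, and the relaxed problems take $\tilde O(\sigma^3+\sigma k)=\tilde O(k^{5/2})$ operations. Step 1 takes $O(\ell k^2)$, Step 3 takes $\tilde O(k^{5/2})$, and Step 4 takes $\tilde O(k^2)$. Each uses $O(k)$ storage. Between cycles we keep only the partition, the accuracies, the matching and one potential.

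By (c), and since $\sigma k\ge k^{11/6}$, the expected work of a cycle is at most

$$\tilde O\bigl(k^{2/3}+\ell k^{1/6}\bigr)=\tilde O(n^{2/3})$$

times the expected decrease in $\sum_B\Phi(G_B)$, both conditioned on the past. This sum is nonnegative and, by (a), never increases. Since $N_G(a,b)\le(n+1)^\ell$, it starts at $O(n^2\ell\log n)$. Summing over the cycles and adding Step 5 gives the expected total

$$\tilde O\bigl(n^{8/3}/\rho+\rho n^3\bigr)=\tilde O(n^{17/6}).$$

We have proved the following.

THEOREM 2. *For every real $n\times n$ cost matrix, the algorithm terminates with probability one and returns an optimal assignment together with an optimal dual solution. Its expected number of operations is $O(n^{17/6}\log^{O(1)}n)$. It does not alter the matrix, and it uses $O(n)$ storage in every execution.*

Hung and Rom extend their bound to the problem with $m\le n$ columns in which column $j$ must receive $b_j$ rows, the $b_j$ being positive integers with sum $n$. Theorem 2 extends in the same way. Replace column $j$ by $b_j$ copies, which requires only a table of $n$ indices.

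## III. COMPUTATIONAL CONSIDERATIONS

1. The expectation in Theorem 2 is over the choices of the algorithm alone. A poor prediction may waste a cycle but cannot cause a wrong answer.

2. The matrix need not be stored at all. If each cost can be computed in a constant number of operations, as with squared distances between points in a fixed dimension, then the entire computation fits in $O(n)$ storage.

3. Forbidden cells may be given any cost greater than $2n$ times the largest absolute cost of a permitted cell. The result uses a forbidden cell only if no permitted assignment exists.

4. No computational experience is reported. The logarithmic factors are large compared with $n^{1/6}$ at ordinary problem sizes, and the improvement claimed is asymptotic.

## IV. CONCLUDING REMARKS

The algorithm makes two relaxations. Within a cycle it permits a small error in most row and column constraints, which confines the shortest path searches to $\tilde O(k^{5/6})$ nodes. Across cycles it drops $\tilde O(n^{5/6})$ constraints altogether, which keeps the walks short. Only these dropped constraints are enforced one at a time by a search of the whole matrix.

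Step 2 may be useful apart from the rest. Statement (b), with $\eta=0$, shows that a dual prediction with at most $n^{5/6}$ wrong coordinates yields an optimal solution in $\tilde O(n^{5/2})$ expected operations and linear storage. The errors may be arbitrarily large, and their positions need not be known.

Unlike the algorithm of [14], ours is randomized. We have not obtained a deterministic subcubic bound for real costs in linear storage. It also remains open here whether the exponent $17/6$ can be brought down to $2$ under the same storage limit.
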